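# How Small Must $q$ Be? Sparsest Solutions by $\ell_q$ Minimization From Barely $2k$ Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a real $m\times n$ matrix determines all $k$-sparse vectors, then $\ell_q$ minimization recovers them once $q$ is small enough. We determine how small. For $k\ge2$, $m\ge 2k$ and $n\ge m+2$, the best exponent that any matrix allows is, up to absolute constants, $\min\{1,(m-2k+1)/(k\log(n/k))\}$. We also show that the $\ell_q$ null space property, although nonconvex, only has to be checked on null vectors of minimal support. This gives a necessary and sufficient condition for recovery in terms of maximal minors. Finally, we find the exact asymptotics of the critical exponent of a Gaussian matrix as the number of columns grows.

## 1 Introduction

Given a real matrix $A$ of size $m\times n$ with $m<n$, a vector $x\in\mathbb R^n$ and an exponent $0<q\le1$, consider
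$$\min\{\|z\|_q^q,\ z\in\mathbb R^n,\ Az=Ax\},\qquad \|z\|_q^q=\sum_i|z_i|^q. \tag{1}$$
Let $\|x\|_0$ count the nonzero entries of $x$. We say that $A$ has property $R(q,k)$ if every $x$ with $\|x\|_0\le k$ is the unique solution of Eq. (1). This property depends only on the kernel.

**Theorem 1.1** ([Gribonval and Nielsen'03, '07] [10, 11]) *$A$ has $R(q,k)$ if and only if*
$$\|\eta_S\|_q^q<\|\eta_{\overline S}\|_q^q\quad\text{whenever }\#(S)\le k \tag{2}$$
*for every nonzero $\eta\in\ker(A)$, where $\overline S$ is the complement of $S$. Moreover, $R(q,k)$ implies $R(q',k)$ for $0<q'<q$.*

The *critical exponent* $q_k(A)$ is the supremum of the $q\in(0,1]$ for which $A$ has $R(q,k)$, or $0$ if there is none. Recovery requires every $2k$ columns to be linearly independent, so that $m\ge2k$. Foucart and Lai [8] showed that independence of every $2k+2$ columns suffices when $q$ is small enough (cf. also [2]). The remaining gap was closed later.

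**Theorem 1.2** ([Sun'12] [14]) *If every $2k$ columns of $A$ are linearly independent, then $q_k(A)>0$.*

This leaves a quantitative question. *If we may choose the matrix, how small is small enough?* That is, we ask for the size of
$$Q(m,n,k):=\sup\{q_k(A),\ A\in\mathbb R^{m\times n}\}.$$
Throughout the paper we write
$$r:=m-2k+1,\qquad L:=\log(n/k).$$
Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change. The best general bounds we know of are the following.

**Theorem 1.3** ([Chartrand and Staneva'08] [3], [Foucart, Pajor, Rauhut and Ullrich'10] [9, Lemma 2.4])

*(a) If $m\ge Ck(1+qL)$, then a Gaussian matrix has $R(q,k)$ with high probability.*

*(b) If $A$ has $R(q,2s)$ with $1\le s<n/2$, then $m\ge qs\log(n/4s)/\log 9$.*

These bounds determine the number of equations up to a constant factor, but such a factor hides the whole range in which $m$ is close to $2k$. In that range (a) does not apply, and (b) only gives $q\le C/L$.

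Restricted isometry arguments do not close the gap. The constant $\delta_{2k}$ guarantees exponents of order $1-\delta_{2k}$ and no more [7, 14]. The condition in [8], combined with the usual union bound for Gaussian singular values, gives exponents of order $(r/k)^2/L$ for $3\le r\le k$. The thresholds in [13, 16] concern fixed $q$ and proportional $k,m,n$.

Our main result answers the question.

**Theorem 1.4** *Let $k\ge2$, $m\ge2k$ and $n\ge m+2$. Then*
$$c\min\Big\{1,\frac{m-2k+1}{k\log(n/k)}\Big\}\le Q(m,n,k)\le C\min\Big\{1,\frac{m-2k+1}{k\log(n/k)}\Big\}. \tag{3}$$
*With probability at least $1-2e^{-m}$, a matrix with independent standard Gaussian entries has $R(q,k)$ for every $q$ up to the left-hand side.*

The restrictions on $k$ and $n$ are needed. Pairwise nonparallel unit columns in $\mathbb R^2$ give $R(1,1)$ for every $n$. If $n=m+1>2k$, a matrix whose kernel is spanned by $(1,\dots,1)$ has $R(1,k)$.

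We single out two consequences.

**Corollary 1.1** *For $k\ge2$ and $n\ge 2k+2$, the best exponent available with exactly $2k$ equations is of order $1/(k\log(n/k))$.*

**Corollary 1.2** *Let $k\ge2$, $n\ge3k$ and $0<q\le1$. The least $m$ for which some $m\times n$ matrix has $R(q,k)$ satisfies*
$$2k-1+c\,qk\log(n/k)\le m\le 2k+C\,qk\log(n/k).$$

The lower bound in Eq. (3) rests on a structural fact. A *circuit* of $A$ is a nonzero vector of $\ker(A)$ whose support is minimal under inclusion. Up to scaling there are finitely many circuits.

**Theorem 1.5** *Let $0<q\le1$. For every nonzero $\eta\in\ker(A)$ there are circuits $v^1,\dots,v^l$ such that*
$$|\eta_i|^q=|v^1_i|^q+\dots+|v^l_i|^q,\qquad i=1,\dots,n.$$

For $q=1$ this follows from Rockafellar's theorem [12] that $\eta$ is a sum of circuits whose signs agree with those of $\eta$. For $q<1$ that decomposition gives only an inequality, and the equality appears to be new. It shows that the $\ell_q$ null space constant (cf. [4]) is attained at a circuit, and it makes Eq. (2) a finite test.

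**Corollary 1.3** *$A$ has $R(q,k)$ if and only if Eq. (2) holds for its circuits. If $A$ has rank $m$, this means the following: for every set $T$ of $m+1$ columns of rank $m$, the $k$ largest of the numbers*
$$|\det A_{T\setminus\{i\}}|^q,\qquad i\in T,$$
*have a smaller sum than the others.*

With this test we can also find an exact constant. For $k+1\le j\le m+1$ let
$$s_j:=\frac{k-1}{m-k+1}+\sum_{i=k}^{j-1}\frac1{m-i+1},$$
and let $\tau(m,k)$ be the positive root of $\sum_{j=k+1}^{m+1}e^{-\tau s_j}=k$.

**Theorem 1.6** *Fix $k\ge2$ and $m\ge2k$, and let $A$ be a standard Gaussian matrix of size $m\times n$. Then $q_k(A)\log n\to\tau(m,k)$ in probability as $n\to\infty$. Moreover, $2k\,\tau(2k,k)\to1$ as $k\to\infty$.*

All these results concern global minimizers of Eq. (1). Section 2 proves Theorems 1.4 and 1.5 and their corollaries. Section 3 proves Theorem 1.6. Section 4 explains how to compute $q_k(A)$ and works out an example.

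## 2 Proof of Main Results

We start with the decomposition into circuits.

**Proof of Theorem 1.5.** Let $q<1$. For real $a,b$ with $b\ne0$ we have
$$\lim_{R\to\infty}\int_{-R}^R\big(|a+sb|^q-|sb|^q\big)\,ds=0. \tag{4}$$
Indeed, with $h=a/b$ and $R>|h|$, the integral equals
$$\frac{|b|^q}{q+1}\big[(R+h)^{q+1}+(R-h)^{q+1}-2R^{q+1}\big]=O(R^{q-1}).$$

After deleting columns we may assume that $\eta$ has full support. The vectors $(|v_i|^q)_i$, with $v$ a circuit, generate a finitely generated, hence closed, convex cone. Suppose that $(|\eta_i|^q)_i$ is not in this cone. By separation, some function $f(\xi)=\sum_i w_i|\xi_i|^q$ is nonnegative at all circuits and negative at $\eta$.

Let $-\gamma<0$ be the minimum of $f(\xi)/\|\xi\|_q^q$ over the nonzero $\xi\in\ker(A)$, attained at $u$. Put $g(\xi)=f(\xi)+\gamma\|\xi\|_q^q$. Then $g\ge0$ on $\ker(A)$, $g(su)=0$ for all real $s$, and $g>0$ at every circuit.

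Choose a circuit $v$ whose support lies in that of $u$. Applying Eq. (4) to each coordinate in the support of $u$ gives
$$\int_{-R}^R g(v+su)\,ds=\int_{-R}^R\big(g(v+su)-g(su)\big)\,ds\longrightarrow0.$$
But the integrand is continuous, nonnegative, and positive at $s=0$. This contradiction shows that $(|\eta_i|^q)_i$ lies in the cone. The positive coefficients can be absorbed into the circuits. ∎

Eq. (4) is a form of the classical fact that $|s|^q$ is, up to a constant, the Riesz kernel of order $1+q$ on the line. The argument above is the corresponding maximum principle.

**Proof of Corollary 1.3.** For fixed $S$, add the inequalities (2) for $v^1,\dots,v^l$. When $A$ has rank $m$, the circuits are exactly the nonzero null vectors of the submatrices $A_T$ in the statement. By Cramer's rule their entries are proportional to $\pm\det A_{T\setminus\{i\}}$. ∎

We next record a standard estimate. For a matrix $G$, let $\alpha_s$ and $\beta_s$ be the minimum and the maximum of $\|Gz\|_2$ over $s$-sparse unit vectors $z$.

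**Lemma 2.1** *Let $G$ be a standard Gaussian $p\times n$ matrix and let $1\le s\le\min\{p/2,n\}$. With probability at least $1-2e^{-p}$,*
$$\beta_s/\alpha_s\le C_0(en/s)^{4s/p},$$
*where $C_0$ is an absolute constant.*

**Proof.** Put $H=(en/s)^{s/p}$, so that there are at most $H^p$ supports of size $s$. A Gaussian $p\times s$ matrix has norm above $\sqrt p+\sqrt s+t$ with probability at most $e^{-t^2/2}$ [6]. Hence $\beta_s\le4H\sqrt p$ except with probability $e^{-p}$.

For $0<\delta<1$, take a $\delta/(4H)$-net of the unit sphere on each support, with at most $(12H/\delta)^{p/2}$ points. If $\beta_s\le 4H\sqrt p$ and $\alpha_s\le\delta\sqrt p$, then some net point $z$ has $\|Gz\|_2\le2\delta\sqrt p$. For one point this has probability at most $(4\delta)^p$. The union bound is $(192H^3\delta)^{p/2}$, which equals $e^{-p}$ for $\delta=1/(192e^2H^3)$. ∎

**Proof of the lower bound in Theorem 1.4.** Let $A$ be standard Gaussian.

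**Step 1: The case $m<8k$.** Almost surely, each set $T$ of $m+1$ columns supports exactly one circuit $v$ up to scaling. Normalize it by $\|v\|_2^2=m+1$. Up to sign, $v$ is distributed as $\sqrt{m+1}\,g/\|g\|_2$ for a standard Gaussian $g\in\mathbb R^T$. Since $\|g\|_2$ and $g/\|g\|_2$ are independent, Jensen's inequality gives
$$\mathbb E\prod_{i\in T}|v_i|^{-1/2}\le\mathbb E\prod_{i\in T}|g_i|^{-1/2}\le2^{m+1}.$$
By Markov's inequality and a union bound over $T$,
$$\mathbb P\Big(\prod_{i\in T}|v_i|\le\delta^{m+1}\text{ for some }T\Big)\le\Big(\frac{2en\sqrt\delta}{m+1}\Big)^{m+1}. \tag{5}$$
Take $\sqrt\delta=(m+1)/(2e^2n)$. With probability at least $1-e^{-m}$, every circuit then satisfies $\sum_{i\in T}\log|v_i|\ge-CkL$.

Let $S$ index the $k$ largest entries of $v$ in modulus. Since $\|v\|_2^2\le8k$, concavity gives
$$\|v_S\|_q^q\le k\,8^{q/2}\le k+2qk,\qquad\sum_{i\in S}\log|v_i|\le2k.$$
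The set $T\setminus S$ has $k+r$ elements, and $y^q\ge1+q\log y$ for $y>0$. Thus
$$\|v_{\overline S}\|_q^q\ge k+r-q(CkL+2k).$$
As $L\ge\log2$, all circuits satisfy Eq. (2) when $q\le c\min\{1,r/(kL)\}$. Corollary 1.3 now applies.

**Step 2: The case $m\ge8k$.** Here the block argument of [1, 2] is enough. Given $\eta\in\ker(A)$ and $\#(S)\le k$, split $\overline S$ into blocks $S_1,S_2,\dots$ of size $3k$ in order of decreasing $|\eta_i|$. Then $\|\eta_{S_h}\|_2\le(3k)^{1/2-1/q}\|\eta_{S_{h-1}}\|_q$ for $h\ge2$, so
$$\|\eta_S\|_q\le k^{1/q-1/2}\|\eta_{S\cup S_1}\|_2\le k^{1/q-1/2}\frac{\beta_{4k}}{\alpha_{4k}}\sum_{h\ge2}\|\eta_{S_h}\|_2\le\frac{\beta_{4k}}{\alpha_{4k}}3^{1/2-1/q}\|\eta_{\overline S}\|_q.$$
By Lemma 2.1, $\beta_{4k}/\alpha_{4k}\le C_0e^{16kL/m}$ with probability at least $1-2e^{-m}$. Hence Eq. (2) holds for $q\le c\min\{1,m/(kL)\}$, and $m\ge r$. ∎

The upper bound has to hold for every matrix. Its starting point is that $R(q,k)$ forces null vectors of small support to be almost flat. Let $\mu(\xi)$ denote the $k$-th largest of the numbers $|\xi_i|$.

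**Lemma 2.2** *Suppose that $A$ has $R(q,k)$. Let $\xi\in\ker(A)$ be nonzero and supported in a set $Y$ with $\#(Y)=2k+j$. Then $\mu(\xi)>0$ and*
$$\sum_{i\in Y}\Big|\,\big|\xi_i/\mu(\xi)\big|^q-1\Big|<j.$$

**Proof.** By Eq. (2), $\xi$ has more than $2k$ nonzero entries. Scale it so that $\mu(\xi)=1$, and let $S$ index the $k$ largest entries. The sum equals $(\|\xi_S\|_q^q-k)+(k+j-\|\xi_{\overline S}\|_q^q)$, which is less than $j$. ∎

This already settles the case of bounded $n/k$.

**Lemma 2.3** *If $A$ has $R(q,k)$ and $n\ge m+2$, then $q<400r/k$.*

**Proof.** Suppose not, and fix a set $Y$ of $m+2$ columns. For a nonzero null vector $\xi$ supported in $Y$, call $i\in Y$ *regular* if $0.9\le|\xi_i|/\mu(\xi)\le1.1$. Every other index contributes at least $q/20$ to the sum in Lemma 2.2, where $j=r+1\le2r$. So fewer than $40r/q\le\#(Y)/20$ indices are irregular.

Take independent null vectors $u,v$ supported in $Y$. Subtract a multiple of $u$ from $v$ so that $0$ is a median of $v_i/u_i$ over the indices regular for $u$. Then scale so that $\mu(u)=\mu(v)=1$.

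At least $0.9\,\#(Y)$ indices are regular for both vectors. Each sign of $u_iv_i$ occurs on at most $0.5\,\#(Y)$ of them, and hence on at least $0.4\,\#(Y)$. Therefore $|u_i+v_i|\ge1.8$ on at least $0.4\,\#(Y)$ indices, and $|u_i+v_i|\le0.2$ on at least $0.4\,\#(Y)$ others. One of these groups is entirely irregular for $u+v$, a contradiction. ∎

The main difficulty is to gain the factors $r/k$ and $1/L$ at the same time. A packing argument gives a null vector that is far from flat, but it has about $3k$ nonzero entries, too many for Lemma 2.2 to be useful. We shall use polynomial interpolation to compare it with null vectors that have only $2k+O(r)$ nonzero entries.

**Theorem 2.1** *There are absolute constants $C_1\ge8$ and $C_2$ with the following property. If $A$ has $R(q,k)$, $n\ge C_1k$, $10r\le k$ and $q\log(n/r)\le1$, then $q\le C_2r/(kL)$.*

**Proof.** Put $\lambda=e^{1/q}$. Then $\lambda\ge n/r\ge C_1$, so we may assume that $\lambda$ exceeds any given absolute constant. By Lemma 2.1 there is a $2r\times n$ matrix $G$ with
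$$\beta_r/\alpha_r\le C_0(en/r)^2\le\lambda^3.$$
Let $B$ be the matrix $A$ with the rows of $G$ appended. We use the numbers
$$M=m+2r=2k+3r-1\le3k,\qquad N=M+k\le4k,\qquad t=M-k+1\in[k,2k].$$
Thus $B$ has $M$ rows.

**Step 1: A null vector that is not flat.** Let $s=\lfloor k/2\rfloor\ge k/3$ and $\epsilon=4(2k/n)^{1/18}$. For large $C_1$ we have $\epsilon\le1/4$. By [9, Lemma 2.3], there are at least $(n/4s)^{s/2}$ subsets of $\{1,\dots,n\}$ of size $s$ whose pairwise intersections have fewer than $s/2$ elements. This number exceeds $(3/\epsilon)^M$.

Give the range of $B$ the norm $y\mapsto\min\{\|z\|_1,\ Bz=y\}$. The images of the indicator vectors of our subsets lie in the ball of radius $s$. By comparison of volumes, two of them are within distance $\epsilon s$. The minimum defining the norm is attained at a vector with at most $M$ nonzero entries. So we obtain
$$\eta=\mathbf 1_I-\mathbf 1_J-z\in\ker(B),\qquad\|z\|_1\le\epsilon s,\qquad\|z\|_0\le M.$$

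Choose $S\supset I\cup J$ of size $k$, and $T\supset S\cup\operatorname{supp}z$ of size $N$. The set $X=T\setminus S$ has $M$ elements, and
$$\|\eta_X\|_1\le\epsilon k. \tag{6}$$
The symmetric difference of $I$ and $J$ has more than $s$ elements, while $|z_i|>1/2$ for at most $s/2$ indices. Hence $|\eta_i|\ge1/2$ for at least $k/6$ indices in $S$. We can therefore choose a monomial
$$P(\xi)=\prod_{i\in S}\xi_i^{e_i},\qquad0\le e_i\le12,\qquad\sum_ie_i=t,\qquad|P(\eta)|\ge2^{-t}.$$

The null vectors of $B$ supported in $T$ form a space of dimension at least $k$. Fix a $k$-dimensional subspace $E$ of it that contains $\eta$. From now on all vectors are indexed by $T$, and $\|\xi\|_*=\|\xi\|_2/\sqrt N$.

**Step 2: Two norm estimates.** We claim that for $\xi\in E$,
$$\|\xi\|_*\le\lambda^7\mu(\xi)\qquad\text{if }\|\xi\|_0\le2k+9r, \tag{7}$$
$$\|\xi\|_*\le\lambda^9\|\xi_W\|_1/N\qquad\text{if }W\subset T,\ \#(W)=k-1+6r. \tag{8}$$

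For Eq. (7), let $\xi\ne0$ and $U=\{i:|\xi_i|>\lambda^3\mu(\xi)\}$. Lemma 2.2 gives $(e^3-1)\#(U)<9r$, so $\#(U)\le r$. Split $T\setminus U$ into at most $\lceil N/r\rceil\le\lambda$ blocks of size at most $r$. Since $G\xi=0$,
$$\|\xi_U\|_2\le(\beta_r/\alpha_r)\sqrt\lambda\,\|\xi_{T\setminus U}\|_2\le\lambda^{6.5}\sqrt N\mu(\xi).$$
Together with $\|\xi_{T\setminus U}\|_2\le\lambda^3\sqrt N\mu(\xi)$, this proves Eq. (7).

For Eq. (8), first let $\xi\ne0$ vanish at $k-1$ indices of $W$. Apply Lemma 2.2 to the other $2k+3r$ indices of $T$. Fewer than $3r/(1-1/e)<5r$ of them have $|\xi_i|<\mu(\xi)/\lambda$, while $6r$ of them lie in $W$. Hence, by Eq. (7),
$$\|\xi_W\|_1\ge r\mu(\xi)/\lambda\ge N\lambda^{-9}\|\xi\|_*.$$
In particular, $\xi\mapsto\xi_W$ is injective on $E$, and $\{\xi\in E,\ \|\xi_W\|_1\le1\}$ is a polytope.

Each vertex $\xi$ of this polytope has at least $k-1$ zeros in $W$. Otherwise some nonzero $v\in E$ would vanish at these zeros and satisfy $\sum_{i\in W}\operatorname{sign}(\xi_i)v_i=0$, and $\xi\pm hv$ would lie in the polytope for small $h$. So Eq. (8) holds at the vertices, and by convexity it holds everywhere.

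**Step 3: Making small entries zero.** Let $u\in E$ and let $Z\subset T$ have $k-1$ elements. We claim that some $\zeta\in E$ has at least $k-6r$ zeros in $Z$ and satisfies
$$\|\zeta-u\|_*\le2\lambda^9\|u_Z\|_1/N. \tag{9}$$
Choose $Z'\subset T\setminus Z$ of size $6r$. Minimize $\|\zeta_Z\|_1$ over the $\zeta\in E$ with $\zeta_{Z'}=u_{Z'}$, and take a minimizer with the most zeros in $Z$. Then Eq. (9) follows from Eq. (8) with $W=Z\cup Z'$.

If $\zeta$ had fewer than $k-6r$ zeros in $Z$, some nonzero $v\in E$ would vanish at them and on $Z'$. By Eq. (8), $v_Z\ne0$. The function $h\mapsto\|(\zeta+hv)_Z\|_1$ is affine, hence constant, until a new zero appears. A new zero does appear for one sign of $h$, contrary to the choice of $\zeta$.

**Step 4: Interpolation.** The coordinate functionals on $E$ may be degenerate, so we perturb them. Let $\theta=\lambda^{-20}$, take independent standard Gaussian vectors $g_i\in\mathbb R^T$, and put
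$$\phi_i(\xi)=\xi_i+\theta\langle g_i,\xi\rangle/\sqrt N,\qquad i\in X.$$
With probability at least $1-e^{-N/2}$, the matrix with rows $g_i$ has norm at most $3\sqrt N$. In that case
$$\sum_{i\in X}|\phi_i(\xi)-\xi_i|\le3\theta N\|\xi\|_*\qquad\text{for all }\xi\in E. \tag{10}$$

Almost surely, any $k$ of the $\phi_i$ are linearly independent on $E$. So for each $Z\subset X$ of size $k-1$ there is $u^Z\in E$, unique up to sign, with $\|u^Z\|_*=1$ and $\phi_i(u^Z)=0$ for $i\in Z$.

Given the $g_i$ with $i\in Z$, the numbers $\phi_i(u^Z)$ with $i\in X\setminus Z$ are independent Gaussians with means $u^Z_i$ and variance $\theta^2$. For a standard Gaussian $\gamma$ and any real $a$ one has $\mathbb E|a+\theta\gamma|^{-1/2}\le C\max\{|a|,\theta\}^{-1/2}$. Thus
$$\mathbb E\sum_Z\prod_{i\in X\setminus Z}\Big(\frac{\max\{|u_i^Z|,\theta\}}{|\phi_i(u^Z)|}\Big)^{1/2}\le2^MC^t.$$
By Markov's inequality we can fix the $g_i$ so that Eq. (10) holds and, for all $Z$,
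$$\prod_{i\in X\setminus Z}|\phi_i(u^Z)|\ge e^{-Ck}\prod_{i\in X\setminus Z}\max\{|u_i^Z|,\theta\}. \tag{11}$$

The product $\prod_{i\in X\setminus Z}\phi_i$ is a homogeneous polynomial of degree $t$ on $E$. It is nonzero at $u^Z$ and zero at all the other points $u^{Z''}$. There are $\binom M{k-1}=\binom{t+k-1}{k-1}$ such products, and this is the dimension of the space of homogeneous polynomials of degree $t$ on $E$. They therefore form a basis, which gives the interpolation formula of Chung and Yao [5]:
$$P(\eta)=\sum_ZP(u^Z)\prod_{i\in X\setminus Z}\frac{\phi_i(\eta)}{\phi_i(u^Z)}. \tag{12}$$

**Step 5: The interpolation points are flat.** Fix $Z$ and write $u=u^Z$. By Eq. (10), $\|u_Z\|_1\le3\theta N$. So the vector $\zeta$ of Step 3 satisfies $\|\zeta-u\|_*\le\lambda^{-10}$, and in particular $1/2\le\|\zeta\|_*\le2$.

The set $(T\setminus Z)\cup\operatorname{supp}\zeta$ has at most $N-k+6r<2k+9r$ elements. Put $\mu=\mu(\zeta)$. Eq. (7), the bound $k\mu^2\le\|\zeta\|_2^2$ and Lemma 2.2 give
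$$\lambda^{-8}\le\mu\le4,\qquad\sum_{i\in T\setminus Z}\big|\,|\zeta_i/\mu|^q-1\big|<9r.$$

Call $i\in T\setminus Z$ *good* if $|\zeta_i|\ge\mu/\lambda$ and $|u_i-\zeta_i|\le\mu/(2\lambda)$. The first condition fails for fewer than $9r/(1-1/e)<15r$ indices. The second fails for at most $4N\lambda^{-2}\le r$ indices, because $\|u-\zeta\|_2^2\le N\lambda^{-20}$.

For good $i$ we have $1/2\le|u_i/\zeta_i|\le3/2$. Also $|\log y|\le2|y-1|$ for $y\ge1/e$. It follows that
$$\sum_{i\text{ good}}\big|\log(|u_i|/\mu)\big|\le18r/q+N.$$
For each of the at most $16r$ remaining indices we use
$$\log^+(|u_i|/\mu)\le8/q+|u_i|,\qquad\log\big(\max\{|u_i|,\theta\}/\mu\big)\ge-21/q.$$
Since $\|u\|_1\le N$, $S\subset T\setminus Z$ and $e_i\le12$, we obtain
$$|P(u)|\le\mu^te^{C(r/q+k)},\qquad\prod_{i\in X\setminus Z}\max\{|u_i|,\theta\}\ge\mu^te^{-C(r/q+k)}. \tag{13}$$

**Step 6: Conclusion.** Eq. (6) and Eq. (8), with any $W\subset X$, give $\|\eta\|_*\le\lambda^9\epsilon k/N$. By Eq. (10), $\sum_{i\in X}|\phi_i(\eta)|\le2\epsilon k$. The inequality of arithmetic and geometric means then gives $\prod_{i\in X\setminus Z}|\phi_i(\eta)|\le(2\epsilon)^t$ for each $Z$.

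Insert this, Eq. (11) and Eq. (13) into Eq. (12). The powers of $\mu$ cancel in each term, and
$$2^{-t}\le|P(\eta)|\le2^M(2\epsilon)^te^{C(r/q+k)}.$$
By the definition of $\epsilon$, this implies $kL\le C(r/q+k)$, where $C$ does not depend on $C_1$. For $C_1$ large enough we have $L\ge2C$, and so $q\le2Cr/(kL)$. ∎

**Proof of the upper bound in Theorem 1.4.** Let $A$ have $R(q,k)$. We must show that $q\le Cr/(kL)$. Fix $0<\delta\le1/10$ such that $C_2y\log(e/y)<1$ for $0<y\le\delta$.

If $n<C_1k$, then $L$ is bounded and Lemma 2.3 suffices.

If $n\ge C_1k$ and $r\ge\delta k$, then Theorem 1.3(b) with $s=\lfloor k/2\rfloor$ gives $q\le Cm/(kL)$, and $m\le(1+2/\delta)r$.

In the remaining case put $q'=\min\{q,1/\log(n/r)\}$. By Theorem 1.1, $A$ has $R(q',k)$, so Theorem 2.1 gives $q'\le C_2r/(kL)$. Since $L\ge1$, we have $\log(n/r)\le L\log(ek/r)$. By the choice of $\delta$ it follows that $q'\log(n/r)<1$. Hence $q'=q$, and the proof is complete. ∎

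**Proof of Corollaries 1.1 and 1.2.** The first is the case $r=1$ of Theorem 1.4.

In the second, the lower bound follows from Eq. (3) if $m\le n-2$. If $m\ge n-1$, then $r\ge n/3\ge kL/3$.

For the upper bound, let $c$ be the constant in Eq. (3). If $q\le c$, apply Theorem 1.4 with $r=\lceil qkL/c\rceil$. Should this give $m\ge n-1$, use instead $n-1$ rows with kernel spanned by $(1,\dots,1)$. If $q>c$, use Theorem 1.3(a). ∎

## 3 Recovery From Gaussian Data

In this section $m$ and $k$ are fixed and constants may depend on them. "With high probability" means with probability tending to one as $n\to\infty$. The definition of $s_j$ is equivalent to
$$(m-j+1)s_{j+1}+\sum_{i=k+1}^js_i=j,\qquad k\le j\le m. \tag{14}$$

**Proof of Theorem 1.6.** Write $q=\kappa/\log n$ with $\kappa>0$ fixed, and $\tau=\tau(m,k)$.

**Step 1: Recovery for $\kappa<\tau$.** Choose $\delta>0$ with $(1+\delta)\kappa<\tau$. Scale each circuit so that an entry of largest modulus equals $1$. Write the moduli of its nonzero entries as $n^{-t_j}$, where $0=t_1\le\dots\le t_{m+1}$. We claim that with high probability all circuits satisfy
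$$(m-j+1)t_{j+1}+\sum_{i=1}^jt_i\le(1+\delta)j,\qquad k\le j\le m. \tag{15}$$

With high probability all columns have norm at most $\log n$. Eq. (5), with $n^{-3}$ in place of its $\delta$, shows that with high probability $t_{m+1}\le C$ for all circuits. Round each $n^{-t_i}$ up to a power of two $h_i$. There are $O((\log n)^m)$ possible sequences $(h_i)$.

Given a circuit that violates Eq. (15) at $j$, keep its largest entry, round the next $j-1$ entries to multiples of $h_{j+1}$, and replace the rest by zero. The resulting vector $v$ has $\|v\|_2\ge1$ and $\|Av\|_2\le mh_{j+1}\log n$. For a fixed $v$ this has probability at most $C(h_{j+1}\log n)^m$. For a given sequence $(h_i)$ there are at most $Cn^j\prod_{i=2}^j(h_i/h_{j+1})$ possible vectors $v$. The product of these two bounds is
$$C(\log n)^m\,n^j\,h_{j+1}^{m-j+1}h_2\cdots h_j\le C(\log n)^mn^{-\delta j}.$$
Summing over $j$ and $(h_i)$ proves the claim.

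Put $s_i'=(1+\delta)s_i$ and $D_j=\sum_{i=k+1}^j(t_i-s'_i)$. Eq. (14) and Eq. (15) give $(m-j+1)D_{j+1}\le(m-j)D_j$. As $D_k=0$, all the $D_j$ are nonpositive. By convexity and summation by parts,
$$\sum_{i>k}\big(e^{-\kappa t_i}-e^{-\kappa s'_i}\big)\ge-\kappa\sum_{i>k}e^{-\kappa s'_i}(t_i-s'_i)\ge0,$$
since the weights $e^{-\kappa s_i'}$ are positive and decreasing. Therefore
$$\sum_{i>k}e^{-\kappa t_i}>k\ge\sum_{i\le k}e^{-\kappa t_i}.$$
This is Eq. (2) for the circuit, so $A$ has $R(q,k)$ by Corollary 1.3.

**Step 2: Nearly dependent columns.** Take $m+1$ disjoint groups of $\lfloor n/(m+1)\rfloor$ columns. We shall select a column $a_j$ from the $j$-th group. Put $h=n^{-s_{k+1}}\log n$, where $s_{k+1}=k/(m-k+1)$. Call $(a_1,\dots,a_k)$ *admissible* if the singular values of $[a_2,\dots,a_k]$ lie in $[1/2,2]$ and
$$\|a_1+v_2a_2+\dots+v_ka_k\|_2\le h\quad\text{for some }v_2,\dots,v_k\in[1,2].$$

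The first condition has a fixed positive probability. Given it, the second asks that $a_1$ lie within $h$ of a bounded $(k-1)$-dimensional parallelepiped whose volume is bounded below. So a tuple is admissible with probability $p\ge ch^{m-k+1}$, and $n^kp\to\infty$.

In an admissible tuple, each column lies within $h$ of the span of the others. For two distinct tuples, condition on everything except one column that belongs only to the second. This shows that both are admissible with probability at most $Cph^{m-k+1}\le Cp^2$. Disjoint tuples are independent, and only a fraction $O(1/n)$ of the pairs overlap. By Chebyshev's inequality an admissible tuple exists with high probability. Fix one, using only the first $k$ groups.

**Step 3: Failure for $\kappa>\tau$.** Let $V_j=\operatorname{span}(a_2,\dots,a_j)$, and let $y_j$ be the component of $a_1$ orthogonal to $V_j$. Then $\|y_k\|_2\le h$, and almost surely $y_j\ne0$ for $j\le m$. For $j=k,\dots,m$ choose $a_{j+1}$ so that:

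- its component in $V_j$ has norm at most $1$;
- its coordinate along $y_j/\|y_j\|_2$ lies in $[1/2,1]$;
- if $j<m$, its component in the remaining $m-j$ dimensions has norm at most $\rho_j=n^{-1/(m-j)}\log n$.

Each column of the new group qualifies with probability at least $c(\log n)/n$, so all the choices are possible with high probability.

We have $\|y_{j+1}\|_2\le2\rho_j\|y_j\|_2$ for $j<m$, and $y_{m+1}=0$. Hence $\|y_j\|_2\le n^{-s_{j+1}+o(1)}$ for $k\le j\le m$. The matrix $[a_2,\dots,a_{m+1}]$ has bounded columns and a determinant bounded away from zero, so its inverse is bounded. Now expand
$$a_1=(a_1-y_k)+\sum_{j=k}^m(y_j-y_{j+1})$$
in the basis $a_2,\dots,a_{m+1}$. Here $a_1-y_k\in V_k$ is within $h$ of $-\sum_{i=2}^k v_ia_i$, and $y_j-y_{j+1}\in V_{j+1}$ has norm at most $\|y_j\|_2$.

We obtain a null vector whose first $k$ entries are $1,v_2+o(1),\dots,v_k+o(1)$, and whose $j$-th entry has modulus at most $n^{-s_j+o(1)}$ for $j>k$. The $q$-th powers of the first $k$ entries sum to $k+o(1)$. Those of the other moduli sum to at most $\sum_{j>k}e^{-\kappa s_j}+o(1)$, and $\sum_{j>k}e^{-\kappa s_j}<k$. So Eq. (2) fails. With Step 1 and Theorem 1.1, this proves that $q_k(A)\log n\to\tau$ in probability.

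Finally let $m=2k$. Eq. (14) with $j=m$ gives $\sum_js_j=2k$, and $\max_js_j=O(\log k)$. Hence, with an absolute implied constant,
$$\sum_je^{-ys_j}=k+1-2ky+O(y^2k\log k),\qquad y\ge0.$$
Evaluating at $y=(1\pm\epsilon)/(2k)$ for fixed $\epsilon>0$ shows that $2k\,\tau(2k,k)\to1$. ∎

## 4 Computation of the Critical Exponent

For a circuit $v$ whose $k$ largest entries lie in $S$, the ratio $\|v_S\|_q^q/\|v_{\overline S}\|_q^q$ is nondecreasing in $q$. So each circuit has its own threshold, which can be found by bisection. By Corollary 1.3, $q_k(A)$ is the least of these thresholds.

For a matrix of rank $m$ there are at most $\binom n{m+1}$ circuits to examine. This number is polynomial in $n$ when $m$ or $n-m$ is fixed. An efficient general method is not to be expected, since computing the null space constant is NP-hard already for $q=1$ [15].

**Example 1.** Let $A$ be the $4\times6$ Vandermonde matrix with nodes $0,1,\dots,5$, and let $k=2$. Its circuits are the vectors $\big((-1)^i\binom5i(i-j)\big)_{i=0}^5$ for $j=0,\dots,5$. Up to order and scaling, the moduli of their nonzero entries are
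$$(6,4,4,1,1),\qquad(20,15,10,4,1),\qquad(10,10,5,3,2).$$
The second has the least threshold. Thus $\ell_q$ minimization recovers all $2$-sparse vectors if and only if
$$20^q+15^q<10^q+4^q+1,$$
which gives $q_2(A)\approx0.269$.
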